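# Sharp growth bounds for the regularized k-means clustering-based CD method for the matrix equation $AX=B$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The k-means clustering-based coordinate descent (CD) method has a regularized version, with parameter $\lambda>0$, intended to approach the least-norm solution $A^\dagger B$ of a rank-deficient equation $AX=B$. We determine how large its limit can be when it starts from zero. Let $A$ have unit columns and rank $r\ge2$, let there be $k\ge2$ clusters of at most $4r$ columns, and let $\lambda\le k/3600$. The worst ratio of the norm of the limit to that of $A^\dagger B$, over all matrices, partitions and right-hand sides, is $(k/\lambda)^{(r-1)/2}$ up to factors depending only on $r$. For $k=2$ the lower bound holds at the unique optimal k-means partition. For larger $k$ this requirement costs at most two in the rank. A similar growth occurs in the intermediate iterates of the unregularized method with $k=2$ on matrices of full column rank. All the examples are very ill-conditioned.

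**Keywords:** matrix equation; least-norm solution; k-means clustering; coordinate descent method; lower bound

**Mathematics Subject Classification:** 15A24, 65F10, 65F20

## 1. Introduction

This paper concerns the least-squares (LS) problem

$$\min_X\|AX-B\|_F, \tag{1.1}$$

where $A\in\mathbb R^{n\times p}$ has rank $r\geq 1$ and $B\in\mathbb R^{n\times q}$. If $r<p$, there are many solutions, and one usually wants the least-norm solution $A^\dagger B$.

Several iterative methods first group similar rows or columns into clusters. Scherrer et al. [2] updated one greedily chosen coordinate from each cluster, and k-means clustering was later used in Kaczmarz and CD methods [3, 4]. The MCCD(k) method of Dai, Liang, Li, Zhao and Shen [1] takes the maximal-residual column from each of $k$ clusters and solves the LS problem on these columns. For rank-deficient $A$, they propose to start from zero and to add $\lambda I$ to each block system, with small $\lambda$, in order to approach $A^\dagger B$ [1, Section 3 and Remark 3]. They leave the analysis of this version open.

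Single-column methods are known to miss the least-norm solution in general. This is discussed for randomized CD in [5], and for greedy CD and the $\ell_1$-norm in [6–8]. For greedy CD, also called matching pursuit, the dimension-free decay of the residual is well understood [9, 10]. For gradient descent, bounds on the length of the trajectory are given in [11]. These works do not treat block solves on greedily chosen representatives, and we know of no earlier estimate for the norm of the limit in terms of $k$, $\lambda$ and $r$.

We show that the regularized method always converges to an LS solution $X^{(\infty)}$, and we find the worst-case order of its norm. Let $\Gamma(r,k,\lambda)$ be the supremum of $\|X^{(\infty)}\|_F/\|A^\dagger B\|_F$ over all $A$ of rank $r$ with unit columns, all partitions into $k$ clusters of size at most $4r$, and all $B$ with $A^\dagger B\ne O$. For $r,k\ge2$ and $0<\lambda\le k/3600$, Theorems 4.1 and 5.1 give

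$$\Big(\frac{k}{3600\,\lambda}\Big)^{(r-1)/2}\ \le\ \Gamma(r,k,\lambda)\ \le\ 14r\Big(\frac{72\,k}{\lambda}\Big)^{(r-1)/2}. \tag{1.2}$$

Thus the exponent is exact for every rank. The worst case deteriorates as $\lambda$ decreases or $k$ increases, and each additional unit of rank contributes another factor of order $\sqrt{k/\lambda}$. Optimal clustering does not remove the effect. It is, however, absent when there is only one cluster or when every column is its own cluster (Remark 1).

Section 2 fixes the notation, and Section 3 states the method. Section 4 proves convergence and the upper bound. Section 5 constructs the examples, including one of full column rank, and Section 6 concludes.

## 2. Preliminary knowledge

Vectors are written in boldface. The $j$th column and row of $X$ are $X_{(j)}$ and $X_{j,:}$, and $(\mathbf a;\mathbf b)$ denotes vertical stacking. We write $\Pi_V$ for the orthogonal projector onto $V$, $\sigma_r(A)$ for the least positive singular value, and $\kappa(\cdot)$ for the spectral condition number.

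Let $\mathcal S=\{S_1,\dots,S_k\}$ be a partition of $\{1,\dots,p\}$ into nonempty clusters, and put $m=\max_i|S_i|$. A *transversal* contains exactly one index from each cluster. For matrices or vectors with $p$ rows, define

$$\|X\|_{\mathcal S}^2=\sum_{i=1}^k\Big(\sum_{j\in S_i}\|X_{j,:}\|_2\Big)^2,\qquad \|G\|_*^2=\sum_{i=1}^k\max_{j\in S_i}\|G_{j,:}\|_2^2 .$$

The Cauchy–Schwarz and Minkowski inequalities give

$$\|X\|_{\mathcal S}\le\sqrt m\,\|X\|_F,\qquad \|G\|_F\le\sqrt m\,\|G\|_*, \tag{2.1}$$

$$\|\mathbf x^TG\|_2\le\|\mathbf x\|_{\mathcal S}\|G\|_*,\qquad \sum_l\|X_{(l)}\|_{\mathcal S}^2\le\|X\|_{\mathcal S}^2 . \tag{2.2}$$

If the nonzero rows of $X$ lie in a transversal, then $\|X\|_{\mathcal S}=\|X\|_F$.

For unit columns, the k-means objective with the cosine distance used in [1] is

$$J(\mathcal S)=\sum_{i=1}^k\ \min_{\|\mathbf c\|_2=1}\sum_{j\in S_i}\big(1-\mathbf c^TA_{(j)}\big).$$

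We call $\mathcal S$ *the k-means partition* if it is the unique minimizer of $J$ and every column is strictly nearest to its own centroid. The k-means iteration is then stationary at $\mathcal S$.

**Lemma 2.1.** *Suppose that the unit columns indexed by $S_i$ tend to $\mathbf c_i$ as $\epsilon\to0$, where $\mathbf c_1,\dots,\mathbf c_k$ are distinct. Then $\mathcal S$ is the k-means partition for all small $\epsilon$.*

*Proof.* The centroids tend to the $\mathbf c_i$, and $J(\mathcal S)\to0$. Any other partition into $k$ sets has a set that meets two of the $S_i$, so its objective has a positive limit. □

## 3. The regularized MCCD(k) method for the LS problem (1.1)

**Algorithm 1:** The MCCD(k) method of [1] with parameter $\lambda\ge0$

Step 1: Input $A$, $B$, $\mathcal S$ and $\lambda$. Set $X^{(0)}=O$.

Step 2: For $t=0,1,2,\dots$, let $j_i$ be the smallest $j\in S_i$ maximizing $\|A_{(j)}^T(B-AX^{(t)})\|_2$. Put $S=\{j_1,\dots,j_k\}$ and

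$$X^{(t+1)}=X^{(t)}+I_S\,(A_S^TA_S+\lambda I)^{-1}A_S^T(B-AX^{(t)}).$$

Here $A_S$ and $I_S$ consist of the columns of $A$ and $I$ indexed by $S$. Three comments are needed.

- The case $\lambda=0$ is Algorithm 3 of [1], and the case $\lambda>0$ is the scheme of [1, Remark 3]. We omit the stopping test.

- We assume that $K_S=A_S^TA_S+\lambda I$ is nonsingular for every transversal $S$, which is automatic for $\lambda>0$. Put $\omega=\max_S\kappa(K_S)^{1/2}$. For unit columns and $\lambda>0$ we have $\omega^2\le1+k/\lambda$.

- The scheme is motivated in [1] by the objective $\|AX-B\|_F^2+\lambda\|X\|_F^2$. However, the gradient of the penalty does not appear in the update, so $\lambda$ penalizes only the increment. To minimize that objective, one can apply the unregularized method to $(A;\sqrt\lambda I)$ and $(B;O)$.

## 4. Convergence analysis

Put $X^*=A^\dagger B$ and

$$R_t=A(X^*-X^{(t)}),\qquad \Delta_t=X^{(t+1)}-X^{(t)},\qquad \ell_t=\|X^*\|_{\mathcal S}+\sum_{s<t}\|\Delta_s\|_F .$$

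Then $A^T(B-AX^{(t)})=A^TR_t$ and $\|X^*-X^{(t)}\|_{\mathcal S}\le\ell_t$. Tracking such a length together with the residual is an idea of DeVore and Temlyakov [9]. The first lemma is a standard descent estimate.

**Lemma 4.1.** *The iterates converge to an LS solution $X^{(\infty)}$, and*

$$\|R_t\|_F^2-\|R_{t+1}\|_F^2\ \ge\ \max\Big\{\frac{\|A^TR_t\|_*\|\Delta_t\|_F}{\omega},\ \frac{\sigma_r^2(A)\,\|R_t\|_F^2}{m(\|A\|_2^2+\lambda)}\Big\}. \tag{4.1}$$

*Proof.* Let $G=A_S^TR_t$ and $Y=K_S^{-1}G$. Then $\|G\|_F=\|A^TR_t\|_*$ and $\|Y\|_F=\|\Delta_t\|_F$. The left side of (4.1) equals $\langle G,Y\rangle+\lambda\|Y\|_F^2$. Moreover,

$$\langle G,Y\rangle\ge\|G\|_F^2/\lambda_{\max}(K_S),\qquad \langle G,Y\rangle\ge\lambda_{\min}(K_S)\|Y\|_F^2 .$$

The geometric mean of these inequalities gives the first bound. The second follows from the first inequality, (2.1) and $\|A^TR_t\|_F\ge\sigma_r(A)\|R_t\|_F$. Hence $R_t$ and $\Delta_t$ tend to zero geometrically. □

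The rate in (4.1) depends on $\sigma_r(A)$. To bound the length without it, we control the residual on a growing subspace. Call a pair $(V,\Lambda)$ *admissible* if $V$ is a subspace of the range of $A$, $\Lambda\ge0$, and

$$\|\Pi_VR\|_F\le\Lambda\|A^TR\|_*\qquad\text{for all }R\in\mathbb R^{n\times q}.$$

**Lemma 4.2.** *For every admissible pair $(V,\Lambda)$ and every $t$,*

$$\ell_\infty\le(6\omega)^{r-\dim V}\big(\ell_t+4\omega\Lambda\|R_t\|_F\big).$$

*Proof.* Let $\Psi_s=\ell_s+4\omega\Lambda\|R_s\|_F$, and consider the condition

$$\|R_s\|_F\le2\Lambda\|A^TR_s\|_* . \tag{4.2}$$

It implies $\Psi_{s+1}\le\Psi_s$. This is clear if $R_s=O$, and otherwise (4.1) gives

$$\|R_s\|_F-\|R_{s+1}\|_F\ge\frac{\|A^TR_s\|_*\|\Delta_s\|_F}{2\omega\|R_s\|_F}\ge\frac{\|\Delta_s\|_F}{4\omega\Lambda}.$$

So $\ell_\infty\le\Psi_t$ if (4.2) holds for all $s\ge t$. This is the case when $\dim V=r$.

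We continue by downward induction on $\dim V$. Let $s\ge t$ be the first time at which (4.2) fails, and write $R=R_s$ and $E=X^*-X^{(s)}$. Then $\Psi_s\le\Psi_t$ and $\|\Pi_VR\|_F<\|R\|_F/2$. For each column index $l$ put

$$\alpha_l=\|E_{(l)}\|_{\mathcal S}+\Lambda\|\Pi_VR_{(l)}\|_2,\qquad \beta_l=\|(I-\Pi_V)R_{(l)}\|_2 .$$

By (2.2), $(\sum\alpha_l^2)^{1/2}\le\ell_s+\Lambda\|R\|_F/2$, while $\sum\beta_l^2\ge\frac34\|R\|_F^2$. Hence some $l$ satisfies $\beta_l>0$ and

$$\frac{\alpha_l}{\beta_l}\le\frac2{\sqrt3}\Big(\frac{\ell_s}{\|R\|_F}+\frac\Lambda2\Big).$$

The unit vector $\mathbf v=(AE_{(l)}-\Pi_VR_{(l)})/\beta_l$ lies in the range of $A$ and is orthogonal to $V$. By (2.2) and admissibility, $\|\mathbf v^TR'\|_2\le(\alpha_l/\beta_l)\|A^TR'\|_*$ for every $R'$. Therefore $V+\operatorname{span}\{\mathbf v\}$ is admissible with $\Lambda'=\Lambda+\alpha_l/\beta_l$. Since $\omega\ge1$,

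$$\Lambda'\|R\|_F\le\tfrac2{\sqrt3}\ell_s+\big(1+\tfrac1{\sqrt3}\big)\Lambda\|R\|_F\le\tfrac2{\sqrt3}\Psi_s .$$

Thus $\ell_s+4\omega\Lambda'\|R\|_F\le(1+8\omega/\sqrt3)\Psi_s\le6\omega\Psi_t$. The induction hypothesis at time $s$ finishes the proof. □

**Theorem 4.1.** *The quantity $\ell_\infty$, which bounds $\|X^{(t)}\|_F$ for all $t\le\infty$, satisfies*

$$\ell_\infty\le\sqrt m\,(6\omega)^r\,\|A^\dagger B\|_F . \tag{4.3}$$

*If $A$ has unit columns, $r\ge2$ and $0<\lambda\le k$, then also*

$$\ell_\infty\le7\sqrt{mr}\,\Big(\frac{72k}\lambda\Big)^{(r-1)/2}\|A^\dagger B\|_F . \tag{4.4}$$

*Proof.* By (2.1), $\ell_0\le\sqrt m\|A^\dagger B\|_F$. So (4.3) is Lemma 4.2 with $V=\{0\}$, $\Lambda=0$ and $t=0$. For (4.4), we show that the first two dimensions together cost only one factor $\sqrt{k/\lambda}$. We may assume $\ell_0>0$.

Let $\nu_1=\max\{\|A\mathbf x\|_2:\|\mathbf x\|_{\mathcal S}\le1\}$ be attained at $\mathbf x_1$. Put $\mathbf a=A\mathbf x_1/\nu_1$ and $\Pi=I-\mathbf a\mathbf a^T$. Let $\nu_2=\max\{\|\Pi A\mathbf x\|_2:\|\mathbf x\|_{\mathcal S}\le1\}$ be attained at $\mathbf x_2$. Then $0<\nu_2\le\nu_1\le\sqrt k$. The unit vector

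$$\mathbf a'=\Pi A\mathbf x_2/\nu_2=A\big(\mathbf x_2-(\mathbf a^TA\mathbf x_2/\nu_1)\mathbf x_1\big)/\nu_2$$

is the image of a vector of $\mathcal S$-norm at most $2/\nu_2$. By (2.2), $V=\operatorname{span}\{\mathbf a,\mathbf a'\}$ is admissible with $\Lambda=\sqrt5/\nu_2$. Also by (2.2), $\|R_0\|_F\le\sqrt k\,\ell_0$ and $\|\Pi R_0\|_F\le\nu_2\ell_0$.

We claim that there is a time $\tau$ with

$$\|R_\tau\|_F\le4\sqrt r\,\nu_2\ell_0,\qquad \ell_\tau\le4\sqrt{k/\lambda}\;\ell_0 . \tag{4.5}$$

If $\nu_2^2\ge k/(2r)$, take $\tau=0$. Suppose now that $\nu_2^2<k/(2r)$. Every transversal satisfies $\|\Pi A_S\|_2\le\nu_2$, so

$$\mu:=\|A_S^T\mathbf a\|_2^2=k-\|\Pi A_S\|_F^2\ge k-r\nu_2^2\ge k/2 .$$

A step has the form $R_{t+1}=TR_t$, where $T=\lambda(\lambda I+A_SA_S^T)^{-1}$ and $\|T\|_2\le1$. Write $A_SA_S^T\mathbf a=\mu\mathbf a+\mathbf w$, so that $\|\mathbf w\|_2\le\nu_2\sqrt\mu$. Then

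$$T\mathbf a=\frac{\lambda}{\lambda+\mu}\,\mathbf a-\frac{T\mathbf w}{\lambda+\mu}.$$

Starting from $\boldsymbol\rho_0=R_0^T\mathbf a$ and $W_0=\Pi R_0$, we can therefore write $R_t=\mathbf a\boldsymbol\rho_t^T+W_t$ with

$$\boldsymbol\rho_{t+1}=\frac\lambda{\lambda+\mu}\boldsymbol\rho_t,\qquad \|W_{t+1}\|_F\le\|W_t\|_F+\frac{\nu_2}{\sqrt\mu}\big(\|\boldsymbol\rho_t\|_2-\|\boldsymbol\rho_{t+1}\|_2\big).$$

At each step $\mu\ge k/2$ and $\lambda/(\lambda+\mu)\le2/3$. Summation gives

$$\|R_t\|_F\le(2/3)^t\sqrt k\,\ell_0+(1+\sqrt2)\nu_2\ell_0 .$$

Let $\tau$ be the first time with $\|R_\tau\|_F\le5\nu_2\ell_0$. For $t<\tau$, the last inequality yields $\|R_t\|_F\le2(2/3)^t\sqrt k\,\ell_0$. Since $\sigma/(\sigma^2+\lambda)\le1/(2\sqrt\lambda)$ for all $\sigma\ge0$, we have

$$\|\Delta_t\|_F\le\|R_t\|_F/(2\sqrt\lambda). \tag{4.6}$$

Hence $\ell_\tau\le(1+3\sqrt{k/\lambda})\ell_0$, which proves (4.5).

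Finally, put $\bar\omega=\sqrt{2k/\lambda}\ge\omega$. Lemma 4.2 at time $\tau$ gives

$$\ell_\infty\le(6\bar\omega)^{r-2}\big(3+16\sqrt{5r}\big)\bar\omega\,\ell_0\le7\sqrt r\,(6\bar\omega)^{r-1}\ell_0 ,$$

and (4.4) follows. □

**Remark 1.** For $k=1$ we have $\omega=1$, so (4.3) does not depend on $\lambda$. For $k=p$ the columns of the iterates stay in the range of $A^T$, so $X^{(\infty)}=A^\dagger B$. For a fixed problem, (4.1) and (4.6) give $\ell_\infty=O(\lambda^{-1/2})$ as $\lambda\to0$. Higher powers therefore require matrices that depend on $\lambda$.

## 5. Worst-case examples

The examples have $N$ widely separated scales. Such scales are a familiar device in path-length lower bounds [11]. Here the selected columns at each scale nearly cancel, so a small reduction of the residual requires large coefficients. These coefficients create a large residual at the next scale. We first analyze this cascade and then realize it by Algorithm 1.

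Fix $N\ge1$ and $0<\delta\le1/24$. Put

$$\eta=\frac\delta{4N},\qquad \delta_i=\Big(2-\frac iN\Big)\delta,\qquad d_1=1,\quad d_{i+1}=\frac{\eta d_i^2}4,\qquad D=\operatorname{diag}(d_1,\dots,d_N).$$

Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$, with $\mathbf e_{N+1}=\mathbf 0$. Define

$$\mathbf w_i=(1+\eta)\mathbf e_i-\tfrac12\mathbf e_{i+1},\qquad \mathbf v_i=(1-\delta_i)\mathbf e_i,$$

$$\mathcal U=\{\mathbf e_i,\mathbf w_i:1\le i\le N\},\qquad \mathcal V=\{\mathbf v_i:1\le i\le N\}.$$

For $\mathbf y\in\mathbb R^N$ write

$$\boldsymbol\gamma=D^2\mathbf y,\qquad M=\|\boldsymbol\gamma\|_\infty,\qquad M_1=\max_{\mathbf u\in\mathcal U}|\mathbf u^T\boldsymbol\gamma|,\qquad M_2=\max_{\mathbf v\in\mathcal V}|\mathbf v^T\boldsymbol\gamma| .$$

If $\mathbf y\ge\mathbf 0$, then

$$M\le M_1\le(1+\eta)M,\qquad (1-2\delta)M\le M_2\le(1-\delta)M,\qquad \mathbf u^T\boldsymbol\gamma\ge-M/2\ \ (\mathbf u\in\mathcal U). \tag{5.1}$$

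A step from a nonzero $\mathbf y\ge\mathbf 0$ to $\mathbf y^+=\mathbf y-h\mathbf u+h'\mathbf v$, with $\mathbf u\in\mathcal U$ and $\mathbf v\in\mathcal V$, is called *regular* if

$$\mathbf u^T\boldsymbol\gamma\ge M_1-\frac{\eta M}4,\qquad \mathbf v^T\boldsymbol\gamma\ge M_2-\frac{\eta M}4,\qquad 0<h\le\frac M4,\qquad h'\ge(1-3\delta)h .$$

**Lemma 5.1.** *After a regular step, $\mathbf y^+$ is nonnegative and nonzero. Suppose that a sequence of regular steps starts at $\mathbf e_1$, satisfies $\|D\mathbf y\|_2\le2$ throughout, and tends to zero. Then the sum of $h$ over the steps with $\mathbf u=\mathbf w_N$ is at least $2(24\delta)^{-N}$.*

*Proof.* If $\mathbf u\in\{\mathbf e_j,\mathbf w_j\}$, then only $y_j$ can decrease, and $(1+\eta)\gamma_j\ge\mathbf u^T\boldsymbol\gamma\ge(1-\eta/4)M$. Hence

$$\gamma_j\ge(1-2\eta)M . \tag{5.2}$$

Thus $y_j\ge\gamma_j>(1+\eta)h$, which proves the first assertion.

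Now fix $i$, and consider a step that starts with $y_i\ge1/2$. For $l>i$,

$$\gamma_l\le2d_l\le\eta d_i^2/2\le\eta\gamma_i .$$

This has three consequences.

(a) None of $\mathbf e_l,\mathbf w_l,\mathbf v_l$ with $l>i$ is used, by (5.1) and (5.2).

(b) We have $\mathbf u\ne\mathbf e_i$. Otherwise $\gamma_i+\eta M/4\ge M_1\ge\mathbf w_i^T\boldsymbol\gamma\ge(1+\eta/2)\gamma_i$. This gives $\gamma_i\le M/2$, contrary to (5.2).

(c) If $\mathbf u=\mathbf w_i$, then $\mathbf v=\mathbf v_i$. Indeed, (5.2) gives $M_2\ge(1-\delta_i-2\eta)M$, whereas $\mathbf v_l^T\boldsymbol\gamma\le(1-\delta_i-4\eta)M$ for $l<i$.

So such a step can decrease $y_i$ only if $\mathbf u=\mathbf w_i$, and then

$$y_i-y_i^+\le\big(1+\eta-(1-2\delta)(1-3\delta)\big)h\le6\delta h .$$

If $i<N$, the step does not decrease $y_{i+1}$, and it adds $h/2$ to $y_{i+1}$ when $\mathbf u=\mathbf w_i$.

Put $Y_i=(24\delta)^{1-i}\ge1$. Suppose that $y_i\ge Y_i$ at some time, as is true for $i=1$. By the first later time at which $y_i<1/2$, this coordinate has lost at least $Y_i/2$. The intervening steps with $\mathbf u=\mathbf w_i$ therefore satisfy

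$$\sum h\ge\frac{Y_i}{12\delta}=2Y_{i+1}.$$

If $i<N$, it follows that $y_{i+1}$ reaches $Y_{i+1}$. By induction the displayed inequality holds for $i=N$. □

We now turn to the matrices. For a unit vector $\mathbf f$ and a small $\epsilon>0$, define the unit columns

$$\mathbf a^\pm(\mathbf f,\mathbf u)=(\alpha_{\mathbf u}\mathbf f;\ \pm\epsilon D\mathbf u),\qquad \alpha_{\mathbf u}=(1-\epsilon^2\|D\mathbf u\|_2^2)^{1/2}.$$

Let $\mathcal C(\mathbf f,\mathcal U)$ be the cluster of all these columns with $\mathbf u\in\mathcal U$, and define $\mathcal C(\mathbf f,\mathcal V)$ likewise. They have $4N$ and $2N$ columns. We take $q=1$ and write the residual as $\mathbf r=(\epsilon^2\boldsymbol\phi;\ \epsilon D\mathbf y)$. Then

$$\mathbf a^\pm(\mathbf f,\mathbf u)^T\mathbf r=\epsilon^2\big(\alpha_{\mathbf u}\mathbf f^T\boldsymbol\phi\pm\mathbf u^T\boldsymbol\gamma\big). \tag{5.3}$$

Below, $\approx$ denotes equality up to an error of at most $C\epsilon^2M$. The constant $C$ may depend on $N,\delta,k,\lambda$, but not on $\epsilon$ or the iteration number.

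**Lemma 5.2.** *Let $\mathbf y\ge\mathbf 0$ and $\mathbf f^T\boldsymbol\phi=sz$, where $s=\pm1$ and $0<z\le2M$. For small $\epsilon$, every maximal-residual column of $\mathcal C(\mathbf f,\mathcal U)$ has the form $\mathbf a^s(\mathbf f,\mathbf u)$ with $\mathbf u^T\boldsymbol\gamma\approx M_1$. Its inner product with $\mathbf r$ is $s\epsilon^2g$, where $g\approx z+M_1$. The same holds for $\mathcal V$ and $M_2$.*

*Proof.* The larger of the two absolute values in (5.3) is $\epsilon^2(\alpha_{\mathbf u}z+|\mathbf u^T\boldsymbol\gamma|)$, and $\alpha_{\mathbf u}z\approx z$. A maximizer thus has $|\mathbf u^T\boldsymbol\gamma|\approx M_1$. By (5.1), $\mathbf u^T\boldsymbol\gamma>0$, so the maximizing sign is $s$. The proof for $\mathcal V$ is the same, since $\mathbf v^T\boldsymbol\gamma\ge0$. □

**Example 1.** *Let $k\ge2$, $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$, and let $\mathbf f$ be a scalar. The matrix $A$ consists of $k_1$ copies of the cluster $\mathcal C(1,\mathcal U)$ and $k_2$ copies of $-\mathcal C(1,\mathcal V)$. Copies list their columns in the same order. The right-hand side is $\mathbf b=(\epsilon^2;\ \epsilon\mathbf e_1)$.*

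**Lemma 5.3.** *In Example 1, let $0<\lambda\le\delta^2k_1k_2/k$. For small $\epsilon$, the matrix $A$ has rank $N+1$, and*

$$\|\mathbf x^{(\infty)}\|_2\ge\sqrt{2/k_1}\,(24\delta)^{-N}.$$

*On the other hand, $A\mathbf x=\mathbf b$ has a solution of norm at most $1/\sqrt{k_1}$ whose entries agree in all copies of a cluster.*

*Proof.* Sums and differences of the columns $\mathbf a^\pm(1,\mathbf e_i)$ span $\mathbb R^{N+1}$. Also, $\mathbf b$ is the combination of $\mathbf a^\pm(1,\mathbf e_1)$ with coefficients $\pm\frac12+O(\epsilon^2)$. Spreading these coefficients evenly over the $k_1$ copies gives the stated solution.

Negating a column only negates the corresponding unknown, so we may compute with $\mathcal C(1,\mathcal V)$. Write the scalar $\boldsymbol\phi$ as $sz$ with $s=\pm1$. We prove by induction that every step is regular and that

$$\mathbf y\ge\mathbf 0,\qquad \mathbf y\ne\mathbf 0,\qquad M/2\le z\le3M/2 . \tag{5.4}$$

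Initially $\mathbf y=\mathbf e_1$ and $z=M=1$. Assume (5.4). By Lemma 5.2 and the tie rule, the first $k_1$ clusters select the same column $\mathbf a^s(1,\mathbf u)$, and the others select the same column $\mathbf a^s(1,\mathbf v)$. Moreover, $A_S^T\mathbf r=s\epsilon^2\mathbf g$, where the entries of $\mathbf g$ are $\approx z+M_1$ and $\approx z+M_2$, respectively.

We have $K_S=\mathbf 1\mathbf 1^T+\lambda I+O(\epsilon^2)$. If $\bar g$ is the mean of the entries of $\mathbf g$, then

$$(\mathbf 1\mathbf 1^T+\lambda I)^{-1}\mathbf g=\frac{\bar g}{k+\lambda}\mathbf 1+\frac{\mathbf g-\bar g\mathbf 1}\lambda .$$

Put

$$\bar M=\frac{k_1M_1+k_2M_2}k,\qquad P=\frac{z+\bar M}{k+\lambda},\qquad Q=\frac{k_1k_2}{k\lambda}(M_1-M_2).$$

Let $sh$ and $-sh'$ be the total increments in the two groups of clusters. Then $\mathbf y^+=\mathbf y-h\mathbf u+h'\mathbf v$ and $\boldsymbol\phi^+=-sz^+$, where

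$$h/\epsilon^2\approx Q+k_1P,\qquad h'/\epsilon^2\approx Q-k_2P,\qquad z^+\approx kP-z=\bar M-\lambda P .$$

By (5.1), (5.4) and the bound on $\lambda$,

$$Q\ge M/\delta,\qquad M\le kP\le2.6M,\qquad \lambda P\le\delta^2M .$$

For small $\epsilon$ we therefore have $\epsilon^2M/\delta\le h\le M/4$ and $h-h'\le3\epsilon^2M\le3\delta h$. Together with Lemma 5.2, this shows that the step is regular. Also, $0.9M\le z^+\le1.1M$, and the new value of $M$ is $\approx M$. With Lemma 5.1, this restores (5.4).

By Lemma 4.1, $\mathbf y\to\mathbf 0$ and $\|D\mathbf y\|_2\le\|\mathbf b\|_2/\epsilon\le2$. Let $\xi$ be the sum of the coefficients of all copies of $\mathbf a^+(1,\mathbf w_N)$, minus the corresponding sum for $\mathbf a^-(1,\mathbf w_N)$. A step with $\mathbf u=\mathbf w_N$ adds $h$ to $\xi$, and the other steps leave it unchanged. By Lemma 5.1, $\xi\ge2(24\delta)^{-N}$ in the limit. Since $\xi\le\sqrt{2k_1}\,\|\mathbf x\|_2$, the result follows. □

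**Theorem 5.1.** *Let $r,k\ge2$ and $0<\lambda\le k/3600$. There are a matrix $A$ of rank $r$ with unit columns, a partition into $k$ clusters of size at most $4r$, and a nonzero $\mathbf b$ in the range of $A$, such that*

$$\|\mathbf x^{(\infty)}\|_2\ge\Big(\frac k{3600\,\lambda}\Big)^{(r-1)/2}\|A^\dagger\mathbf b\|_2 . \tag{5.5}$$

*For $k=2$ the partition is the k-means partition. For every $k\ge3$, the same inequality holds for the k-means partition of a matrix with unit columns and rank at most $r+2$.*

*Proof.* Take $N=r-1$ and $\delta=\frac52\sqrt{\lambda/k}\le1/24$, so that $(24\delta)^2=3600\lambda/k$. Since $k_1k_2\ge2k^2/9$, we have $\delta^2k_1k_2/k\ge4\lambda/3$. Lemma 5.3 gives (5.5).

For $k=2$, the clusters tend to $(1;\mathbf 0)$ and $(-1;\mathbf 0)$ as $\epsilon\to0$, so Lemma 2.1 applies.

For $k=3$, we have $\lambda\le\delta^2/2$, so Lemma 5.3 applies with two clusters. Add a zero row to $A$ and $\mathbf b$, and let the new coordinate vector be a third cluster. Its coefficient stays zero, and Lemma 2.1 applies again.

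For $k\ge4$, assign a unit vector $\mathbf z_i\in\mathbb R^2$ to each cluster of Example 1. Within each of the two groups, choose these vectors distinct and with sum zero, for instance equally spaced on the circle. Make the replacements

$$A_{(j)}\to\big(\tfrac{\sqrt3}2A_{(j)};\ \tfrac12\mathbf z_i\big)\quad(j\in S_i),\qquad \mathbf b\to\big(\tfrac{\sqrt3}2\mathbf b;\ \mathbf 0\big).$$

The columns are unit vectors and the rank is at most $r+2$. By Lemma 2.1, the partition is the k-means partition.

We claim that the new iterates equal those of Example 1 with parameter $4\lambda/3$. Suppose that they agree so far and that the last two entries of the new residual vanish. Then both runs select the same transversal. By symmetry, the increment $\mathbf c\in\mathbb R^k$ in Example 1 is constant on each group. Hence $Z\mathbf c=\mathbf 0$ for $Z=(\mathbf z_1,\dots,\mathbf z_k)$, and

$$\big(\tfrac34A_S^TA_S+\tfrac14Z^TZ+\lambda I\big)\mathbf c=\tfrac34A_S^T\mathbf r .$$

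So $\mathbf c$ is also the new increment, and the last two residual entries remain zero. This proves the claim. The short solution in Lemma 5.3 also solves the new system, because its entries agree in all copies. Lemma 5.3 with parameter $4\lambda/3$ now gives (5.5). □

Theorems 4.1 and 5.1 prove (1.2). The cascade also occurs without regularization.

**Example 2.** *Let $\lambda=0$ and $k=2$. Take unit vectors $\mathbf f_1,\mathbf f_2\in\mathbb R^2$ with $\mathbf f_1^T\mathbf f_2=1-\delta^2$, and the clusters $\mathcal C(\mathbf f_1,\mathcal U)$ and $\mathcal C(\mathbf f_2,\mathcal V)$. Let $\mathbf b=(\epsilon^2\boldsymbol\phi;\ \epsilon\mathbf e_1)$, where $\mathbf f_i^T\boldsymbol\phi$ is the value of $M_i$ at $\mathbf y=\mathbf e_1$.*

**Theorem 5.2.** *Let $\lambda=0$, $k=2$, $N\ge1$ and $\omega_0\ge34$. There is a consistent system with $\mathbf b\neq\mathbf 0$, rank $N+2$ and $6N$ unit columns, whose k-means partition satisfies $\kappa(A_S)<\omega_0$ for all transversals, and for which*

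$$\|\mathbf x^{(\infty)}\|_2\ge\sqrt2\,(\omega_0/34)^N\|A^\dagger\mathbf b\|_2$$

*however ties are broken.*

*Proof.* Use Example 2 with $\delta=\sqrt2/\omega_0\le1/24$ and small $\epsilon$. As before, the rank is $N+2$ and $\|A^\dagger\mathbf b\|_2\le1$. Lemma 2.1 applies, and

$$K_S=\begin{pmatrix}1&1-\delta^2\\1-\delta^2&1\end{pmatrix}+O(\epsilon^2),$$

so $\kappa(A_S)^2<2/\delta^2=\omega_0^2$.

We maintain the conditions that $\mathbf y$ is nonnegative and nonzero, and that $\mathbf f_i^T\boldsymbol\phi=sz_i$ with a common sign $s$ and $|z_i-M_i|\le\epsilon M$. They hold initially. By Lemma 5.2, the selected columns are $\mathbf a^s(\mathbf f_1,\mathbf u)$ and $\mathbf a^s(\mathbf f_2,\mathbf v)$. Their increments $sh$ and $-sh'$ satisfy

$$\frac{h-h'}{\epsilon^2}=\frac{2(M_1+M_2)}{2-\delta^2}+O(\epsilon M),\qquad \frac{h+h'}{\epsilon^2}=\frac{2(M_1-M_2)}{\delta^2}+O(\epsilon M).$$

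By (5.1), $\epsilon^2M/\delta\le h\le M/4$ and $h-h'\le3\epsilon^2M$, so the step is regular. The new residual is orthogonal to both selected columns. By (5.3), it has the sign $-s$ and

$$z_1^+=\mathbf u^T\boldsymbol\gamma^+/\alpha_{\mathbf u}\approx M_1,\qquad z_2^+=\mathbf v^T\boldsymbol\gamma^+/\alpha_{\mathbf v}\approx M_2 .$$

Since $M$, $M_1$ and $M_2$ change by $O(\epsilon^2M)$, the conditions are restored. The last paragraph of the proof of Lemma 5.3, with $k_1=1$, gives $\|\mathbf x^{(\infty)}\|_2\ge\sqrt2(24\delta)^{-N}$. Finally, $24\delta\le34/\omega_0$. □

Thus the base $6\omega$ in (4.3) is optimal up to an absolute constant. A perturbation carries the example into the main setting of [1].

**Corollary 5.1.** *Let $\omega_0\ge34$, and let $p$ be a positive multiple of $6$. There is a consistent system of full column rank, with $p$ unit columns and solution $\mathbf x^*\ne\mathbf 0$, such that the following holds. Every transversal of its k-means partition for $k=2$ has $\kappa(A_S)<\omega_0$, and some iterate of the unregularized MCCD(2) method satisfies*

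$$\|\mathbf x^{(t)}\|_2>(\omega_0/34)^{p/6}\|\mathbf x^*\|_2 .$$

*Proof.* Take $A$ and $\mathbf b$ from Theorem 5.2 with $N=p/6$. Put $\mathbf x^*=A^\dagger\mathbf b$, $A_\zeta=(\sqrt{1-\zeta^2}\,A;\ \zeta I)$ and $\mathbf b_\zeta=A_\zeta\mathbf x^*$. For small $\zeta>0$, the k-means partition and the bound on the blocks persist by continuity.

Suppose that the conclusion fails along a sequence $\zeta\to0$. By a diagonal argument, pass to a subsequence along which the transversal chosen at each fixed step is eventually constant. The limiting iterates form a run on $(A,\mathbf b)$ for some way of breaking ties. All of them have norm at most $(\omega_0/34)^N\|\mathbf x^*\|_2$, which contradicts Theorem 5.2. □

## 6. Conclusions

The regularized MCCD(k) method converges to an LS solution for every matrix, but this guarantee cannot be strengthened to give the least-norm solution. In the range of (1.2), the worst-case excess in norm has the exact order $(k/\lambda)^{(r-1)/2}$ for each fixed rank.

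These are worst-case results in exact arithmetic. The scales $d_i$ decrease doubly exponentially, and we make no claim about typical data. We have not optimized the constants $72$ and $3600$. For $k\ge3$ and k-means partitions of matrices of rank at most $r$, where $r\ge4$, our bounds place the exponent between $(r-3)/2$ and $(r-1)/2$, and its exact value remains open.

## References

1. L. Dai, M. Liang, Q. Li, R. Zhao, Y. Shen, The k-means clustering-based CD method for solving large-scale matrix equation $AX=B$, *AIMS Math.*, **11** (2026), 8859–8878.
2. C. Scherrer, A. Tewari, M. Halappanavar, D. Haglin, Feature clustering for accelerating parallel coordinate descent, *Adv. Neural Inf. Process. Syst.*, **25** (2012). arXiv:1212.4174.
3. X. L. Jiang, K. Zhang, J. F. Yin, Randomized block Kaczmarz methods with K-means clustering for solving large linear systems, *J. Comput. Appl. Math.*, **403** (2022), 113828.
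4. L. Rui, Y. Ai-Li, M. Yang, Maximal residual coordinate descent method with K-means clustering for solving large linear least-squares problems, *Numer. Algor.*, **101** (2026), 1157–1173.
5. A. Ma, D. Needell, A. Ramdas, Convergence properties of the randomized extended Gauss–Seidel and Kaczmarz methods, *SIAM J. Matrix Anal. Appl.*, **36** (2015), 1590–1604.
6. T. Hastie, J. Taylor, R. Tibshirani, G. Walther, Forward stagewise regression and the monotone lasso, *Electron. J. Stat.*, **1** (2007), 1–29.
7. S. Gunasekar, J. Lee, D. Soudry, N. Srebro, Characterizing implicit bias in terms of optimization geometry, *Proc. ICML*, 2018. arXiv:1802.08246.
8. M. Vogt, On the differences between $L_2$-boosting and the Lasso, 2018. arXiv:1812.05421.
9. R. A. DeVore, V. N. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.*, **5** (1996), 173–187.
10. J. M. Klusowski, J. W. Siegel, Sharp convergence rates for matching pursuit, 2023. arXiv:2307.07679.
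11. C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.*, **22** (2021).
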